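\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\xd}{x^\dagger}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Ext}{ext}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Projection methods for the backward heat equation\\ and Coxeter polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
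\maketitle

\begin{abstract}
We ask on which domains discretization alone can regularize the backward heat equation.
Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with piecewise smooth boundary.
The forward operator is a positive function of the square root of the Dirichlet Laplacian that decreases at least at an exponential rate. This also covers the Cauchy problem for Laplace's equation in a cylinder.
The trial spaces have uniformly stable, shape-regular local bases; finite elements of fixed degree on arbitrarily graded shape-regular meshes are included.
We prove that some sequence of such spaces makes the projected least-squares method converge for all exact solutions if and only if $D$ is a Coxeter polytope.
In the plane this leaves the rectangles and three shapes of triangles.
On every other such domain, for instance a disc or an L-shaped domain, the discrete solutions are unbounded for a generic exact solution, with exact data and for every choice of these spaces.
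The same holds for all projection methods with quasi-optimal residual.
\end{abstract}

\section{Introduction}
Let $A$ be a compact injective operator on a Hilbert space, and consider the ill-posed equation
\[ Ax=y,\qquad y=A\xd. \]
Let $X_n$ be finite-dimensional subspaces whose orthogonal projectors $P_n$ tend strongly to the identity.
The projected least-squares method minimizes the residual over $X_n$:
\begin{equation}\label{ls} x_n:=(AP_n)^\dagger A\xd . \end{equation}
Following Kindermann \cite{Ki}, we call the method \emph{globally convergent} if $x_n\to\xd$ for every $\xd$.
This happens exactly when the oblique projections $(AP_n)^\dagger A$ are uniformly bounded.
It can fail, as Seidman \cite{Se} showed, whereas it always holds for spaces of singular vectors.
In practice the operator is given and one chooses a mesh. So the question is whether \emph{some} sequence of meshes gives global convergence.
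We answer it for the standard exponentially ill-posed problems associated with the Dirichlet Laplacian.

Throughout, $D\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain with piecewise smooth boundary.
By this we mean that $\partial D$ is a union of finitely many compact pieces of smooth hypersurfaces, each the closure of a connected relatively open set, which overlap only in sets of surface measure zero.
Let $\Lambda=\sqrt{-\Delta}$ on $L^2(D)$, with Dirichlet conditions. We assume that $A=\alpha(\Lambda)$, where $\alpha:[0,\infty)\to(0,\infty)$ is nonincreasing and, for some $\kappa>0$,
\begin{equation}\label{alpha}
\alpha(\lambda')\le Ce^{-\kappa(\lambda'-\lambda)}\alpha(\lambda)\qquad(\lambda'\ge\lambda\ge0).
\end{equation}
The backward heat equation has $\alpha(\lambda)=e^{-T\lambda^2}$. The Cauchy problem for Laplace's equation in $D\times(0,T)$ has $\alpha(\lambda)=1/\cosh(T\lambda)$.

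Functions on $D$ are extended by zero. We call a sequence $X_n\subset L^2(D)$ with $P_n\to I$ strongly a \emph{local discretization} if each $X_n$ has a basis $(\varphi_i)$, with $\varphi_i$ supported in a ball $B_i$ of radius $r_i$, such that, with $C$ independent of $n$ and $i$:
\begin{itemize}
\item[(L1)] almost every point lies in at most $C$ of the sets $S_i=\{\varphi_i\ne0\}$;
\item[(L2)] $C^{-1}\sum|c_i|^2\le\|\sum c_i\varphi_i\|^2\le C\sum|c_i|^2$ for all coefficients $c_i$;
\item[(L3)] $\|\varphi_i(\cdot+z)-\varphi_i\|^2\le C|z|/r_i$ for all $z\in\R^d$;
\item[(L4)] $|\int\varphi_i|\ge C^{-1}r_i^{d/2}$ whenever $B_i\subset D$.
\end{itemize}
The radii need not be comparable, and the spaces need not be nested.
Continuous or discontinuous piecewise polynomials of fixed degree on shape-regular simplicial meshes satisfy (L1)--(L4), with the normalized Bernstein basis. So do pixels and cardinal B-splines supported in $\overline D$.

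A \emph{Coxeter polytope} is a bounded convex polytope whose dihedral angles all have the form $\pi/m$, $m\in\N$.
For $d=2$ these are the rectangles and the triangles with angles
$(\frac\pi3,\frac\pi3,\frac\pi3)$, $(\frac\pi2,\frac\pi4,\frac\pi4)$ or $(\frac\pi2,\frac\pi3,\frac\pi6)$.

\begin{theorem}\label{main}
Let $D$ and $A$ be as above.
\begin{itemize}
\item[(a)] If $D$ is a Coxeter polytope, then \eqref{ls} is globally convergent for some local discretization.
\item[(b)] Suppose that $D$ is not a Coxeter polytope. Let $(X_n)$ be any local discretization, and let $\Pi_n$ be linear projections onto $X_n$ such that
\begin{equation}\label{res} \|A\Pi_nx\|\le C\|Ax\|\qquad\text{for all } x \text{ and } n. \end{equation}
Then $\|\Pi_n\|\to\infty$.
\end{itemize}
\end{theorem}

Condition \eqref{res} says that the residual is optimal up to a constant. For \eqref{ls} it holds with $C=1$.
It also holds for the general projection method $\Pi_n=(Q_nAP_n)^\dagger A$, with orthogonal projectors $Q_n$ in the data space, provided that $\|Av\|\le C\|Q_nAv\|$ on $X_n$.
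The uniform boundedness principle now gives the following.

\begin{corollary}
A globally convergent local discretization for \eqref{ls} exists if and only if $D$ is a Coxeter polytope.
Otherwise, for every local discretization, $\sup_n\|x_n\|=\infty$ for a dense $G_\delta$ set of exact solutions, and no a priori choice of $n$ makes \eqref{ls} a convergent regularization method.
\end{corollary}

The idea of (b) is as follows. A uniformly bounded projection with \eqref{res} essentially cannot lower frequencies.
Because its range is local, it must then, in the limit, either keep or discard each plane wave.
The frequencies kept at a point form a set with flat faces, and these sets are invariant under the billiard flow.
Flat faces survive neither reflection at a curved wall nor diffraction at an edge.

Section~\ref{sec:known} discusses earlier work and collects some lemmas.
Section~\ref{sec:conv} proves (a) and derives necessary conditions for convergence.
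Section~\ref{sec:non} shows that these conditions fail unless $D$ is a Coxeter polytope, and Section~\ref{sec:concl} concludes.

\section{Known and preliminary results}\label{sec:known}

\subsection{A review of earlier work}
The equivalence of global convergence and uniform boundedness is classical; see \cite{Na,Du,Ki}.
Kindermann \cite{Ki} expressed it by angles between subspaces and showed that the condition of Vainikko and H\"amarik \cite{VH} is equivalent to it.
For operators that smooth by a fixed number of derivatives, it follows from matching approximation and inverse estimates, as in Natterer \cite{Na}.
No such argument is available under \eqref{alpha}.
On the negative side, there are the examples of Seidman \cite{Se}, Du \cite{Du} and Neubauer (see \cite{Ki}). Spies and Temperini \cite{ST} showed that divergence can be arbitrarily fast.
In these examples the operator or the subspaces are constructed for the purpose.
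In Theorem~\ref{main}(b) the operator is prescribed and every local discretization fails. We know of no earlier result that characterizes the domains admitting a convergent one.

Several ideas are borrowed from other areas.
Wan \cite{Wa} and Ortega-Cerd\`a \cite{OC} recently proved that a ball in $\R^d$, $d\ge2$, has no Riesz basis of exponentials. Chen and Zheng \cite{CZ} proved that a convex body with such a basis is a polytope.
Section~\ref{sec:local} shares the central device of \cite{OC}: modulated local projections form a norm-continuous family on a limit Hilbert space, and a single measure controls the exceptional frequencies.
Here, however, the set of frequencies is unknown and varies in space, and the projections are oblique.
Our limit space is a variant of the H-measures of Tartar \cite{Ta1,Ta2} and G\'erard \cite{Ge}.
The computation at an edge is the classical one of diffraction theory \cite{CT}.
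Part (a) combines the reflection principle for Coxeter polytopes \cite{Be} with the Fourier analysis of shift-invariant spaces \cite{BDR}.

We also use Egorov's theorem with reflections.
Let $\Psi$ be the class of compactly microlocalized semiclassical pseudodifferential operators with kernels compactly supported in $D\times D$.
Their principal symbols lie in $C_c^\infty(D\times\R^d)$.
Let $\Phi_s$ be the billiard flow; between reflections, $\Phi_s(x,t)=(x+st,t)$.

\begin{theorem}[{\cite[Lemma A.1]{DZ}}, see also \cite{ZZ}]\label{egorov}
Let $Q\in\Psi$ have principal symbol $b$. Suppose that, for $|s|\le T$, the trajectories from its wavefront set have only finitely many reflections, all transversal and at smooth boundary points.
Then, for $\zeta\in C_c^\infty(D)$ and $|s|\le T$, the operator
$\zeta e^{-ish\Lambda^2/2}Qe^{ish\Lambda^2/2}\zeta$
is, up to $O(h^\infty)$ in norm, an element of $\Psi$ with principal symbol $\zeta^2\,(b\circ\Phi_{-s})$.
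\end{theorem}

\subsection{Preliminary lemmas}
From now on $x$ denotes a point of $\R^d$ and $\xi$ the Fourier variable. We write $|\nabla|$ for the multiplier $|\xi|$ on $L^2(\R^d)$.
For a local discretization, let $P_n^\ell$ be the orthogonal projector onto the span of the $\varphi_i$ with $r_i\le\ell$.
Let $G_n^\ell$ be the union of the $S_i$ with $r_i\le\ell$ and $B_i\subset D$.

\begin{lemma}\label{lem:loc}
For bounded Lipschitz $g$, $u\in L^2(\R^d)$ and $\ell,\mu>0$,
\begin{align}
\|[P_n^\ell,g]\|&\le C\ell\Lip g,\label{comm}\\
\|P_nu\|&\le C\bigl(\|P_n^\ell u\|+\|\one_{|\nabla|\le\mu}u\|+(\mu\ell)^{-1/2}\|u\|\bigr).\label{coarse}
\end{align}
If $\hat u$ is supported in $\{|\xi|\le\mu\}$ and $\mu\ell\le1$, then
\begin{equation}\label{fine}
\|u\|_{L^2(G_n^\ell)}\le C\bigl(\|P_n^\ell u\|+\mu\ell\|u\|\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $v=\sum_{r_i\le\ell}c_i\varphi_i$, and let $z_i$ be the centre of $B_i$. By (L1) and (L2),
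$\|gv-\sum g(z_i)c_i\varphi_i\|\le C\ell\Lip g\,\|v\|$.
This bounds $(I-P_n^\ell)gP_n^\ell$. The same bound for $\bar g$ gives \eqref{comm}.

Split $v\in X_n$ as $v'+v''$, according to $r_i\le\ell$ or $r_i>\ell$. Both parts have norm at most $C\|v\|$, and (L1)--(L3) give $\|v''(\cdot+z)-v''\|^2\le C|z|\ell^{-1}\|v\|^2$.
Averaging over $|z|\le1/\mu$ yields $\|\one_{|\nabla|>\mu}v''\|\le C(\mu\ell)^{-1/2}\|v\|$. Pairing $v$ with $u$ gives \eqref{coarse}.

Finally, let $u^*(x)=\sup_{|z|\le2\ell}|\nabla u(x+z)|$. For $x\in S_i\subset G_n^\ell$ as in the definition of $G_n^\ell$, (L4) gives
$|u(x)|\le Cr_i^{-d/2}|(u,\varphi_i)|+C\ell u^*(x)$.
Since $u$ is reproduced by convolution with a Schwartz kernel of width $1/\mu\ge\ell$, we have $\|u^*\|\le C\mu\|u\|$. Square, integrate and sum to obtain \eqref{fine}.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $\|\Pi\|\le C$ and $\|A\Pi u\|\le C\|Au\|$ for all $u$.
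\begin{itemize}
\item[(a)] For $\lambda'\ge\lambda$ we have $\|\one_{\Lambda\le\lambda}\Pi\one_{\Lambda\ge\lambda'}\|\le Ce^{-\kappa(\lambda'-\lambda)}$.
\item[(b)] Let $L=f(\Lambda)$ with $f$ nondecreasing and $\Lip f\le R$, and let $\Gamma$ be of trace class.
Then $s\mapsto\tr(\Pi e^{-isL}\Gamma e^{isL})$ extends holomorphically to the strip $0<\operatorname{Im}s<\kappa/(2R)$, with bound $C_R\|\Gamma\|_{\rm tr}$.
\item[(c)] For $\zeta\in C_c^\infty(D)$, both $\|\one_{\Lambda\ge\lambda'}\zeta\one_{|\nabla|\le\lambda}\|$ and
$\|\one_{\Lambda\le\lambda}\zeta\one_{|\nabla|\ge\lambda'}\|$ tend to zero as $\lambda'-\lambda\to\infty$.
This is uniform in $\lambda\ge0$ and over all domains containing a fixed neighbourhood of $\supp\zeta$.
\end{itemize}
\end{lemma}
\begin{proof}
The norm in (a) is at most $C\alpha(\lambda')/\alpha(\lambda)$.

For (b), put $\gamma=\kappa/(2R)$ and divide the spectrum of $L$ into unit intervals.
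By (a), block $(j,k)$ of $e^{-\gamma L}\Pi e^{\gamma L}$ has norm at most $Ce^{-\gamma|j-k|}$, so this operator is bounded.
Apply the three lines theorem to the matrix elements of $e^{isL}\Pi e^{-isL}$ between finite sums of eigenfunctions.

For (c), let $f=\one_{[-\mu,\mu]}*\eta$ with $\mu=(\lambda+\lambda')/2$. Here $\eta$ is an even Schwartz function with integral one whose Fourier transform has small support.
Finite propagation speed for $\cos(s\Lambda)$ gives $f(\Lambda)\zeta=f(|\nabla|)\zeta$.
Up to $o(1)$ in norm, multiplication by $\zeta$ moves Fourier supports by at most $(\lambda'-\lambda)/4$.
Hence $\zeta\one_{|\nabla|\le\lambda}=f(\Lambda)\zeta\one_{|\nabla|\le\lambda}+o(1)$, while $\one_{\Lambda\ge\lambda'}f(\Lambda)=o(1)$.
For the second norm use $1-f$.
\end{proof}

Let $\Tt\subset\R^d\setminus\{0\}$ be open and $\Omega\subset\Tt$ measurable.
We write $\Int\Omega$ and $\Ext\Omega$ for the sets of points of $\Tt$ near which $\one_\Omega=1$ a.e.\ and $\one_\Omega=0$ a.e., respectively. The rest of $\Tt$ is denoted by $\Sigma(\Omega)$.
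We call $\Omega$ \emph{polyhedral} if $\Sigma(\Omega)$ is covered by countably many hyperplanes that miss the origin.
A \emph{face} is a relatively open piece of such a hyperplane which has $\Int\Omega$ on one side and $\Ext\Omega$ on the other.

\begin{lemma}\label{lem:face}
If $\Omega$ is polyhedral and the distribution $\partial_e\one_\Omega$ does not vanish in $\Tt$, then $\Omega$ has a face transversal to the vector $e$.
\end{lemma}
\begin{proof}
The support of $\partial_e\one_\Omega$ is a relatively closed subset of $\Sigma(\Omega)$.
By Baire's theorem, its intersection with some ball is nonempty and lies in one of the hyperplanes, say $H$.
If $H$ were parallel to $e$, then $\one_\Omega$ would be constant in this ball on almost every line with direction $e$, which is impossible.
So $H$ is transversal. In a small cylinder with direction $e$, the function $\one_\Omega$ is constant along $e$ on each side of $H$, and the two values differ on a set of lines of positive measure.
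Since $\Sigma(\Omega)$ is a null set, one of these lines meets $\Int\Omega$ on one side and $\Ext\Omega$ on the other. So do all nearby lines.
\end{proof}

\section{Convergence results}\label{sec:conv}

\subsection{Global convergence on Coxeter polytopes}
\begin{proof}[Proof of Theorem~\ref{main}(a)]
The reflections in the facets generate a discrete group $\Ww$ with fundamental domain $D$.
With the origin at a suitable vertex, $\Ww$ is the semidirect product of a finite linear group $\Ww_0$ and a lattice $\Ll_0$ \cite{Co,Bo}.
Odd extension identifies $L^2(D)$ with the $\Ww$-odd functions on the torus $\R^d/\Ll_0$. The operator $A$ becomes the multiplier $\alpha(|\xi|)$.

Let $\Ll\supset\Ll_0$ be a $\Ww_0$-invariant lattice. Put $\Ll^*=\{\gamma:\gamma\cdot\Ll\subset2\pi\mathbb Z\}$ and
$Z=\{\xi:|\xi|\le|\xi+\gamma|\text{ for all }\gamma\in\Ll^*\}$.
We need a compactly supported, $\Ww_0$-invariant Lipschitz function $\varphi$ with
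\begin{equation}\label{gen}
\sum_{l\in\Ll}\varphi(\cdot-l)=1,\qquad \hat\varphi\ne0\ \text{ on } Z.
\end{equation}
By Poisson's formula, an invariant Schwartz function with these properties exists: take its Fourier transform positive on $Z$ and zero on $\Ll^*\setminus\{0\}$.
Cut it off smoothly at a large radius, obtaining $\varphi_1$, and put $\varphi=\varphi_1+\eta\,(1-\sum_l\varphi_1(\cdot-l))$.
Here $\eta\in C_c^\infty$ is invariant and $\sum_l\eta(\cdot-l)=1$. The change is small in $L^1$, so \eqref{gen} holds.

Let $Y_n$ consist of the $\Ll_0$-periodic functions $\sum_lc_l\varphi(nx-l)$. Let $X_n$ consist of the restrictions to $D$ of the odd elements of $Y_n$.
By \eqref{gen} the translates of $\varphi$ are a Riesz sequence.
A basis of $X_n$ is therefore given by the antisymmetrizations of $n^{d/2}\varphi(nx-l)$ with $l/n\in D$.
It satisfies (L1)--(L4) with $r_i=C/n$; note that antisymmetrization changes nothing in $D$ when $B_i\subset D$.
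The partition of unity gives $P_n\to I$.

Decompose $L^2$ of the torus according to the classes of frequencies modulo $n\Ll^*$.
Both $A$ and $Y_n$ decompose accordingly. In each class, $Y_n$ is spanned by one function $v$, with Fourier coefficients $\hat\varphi(\xi/n)$.
Let $\xi_0$ be a shortest vector of the class, so that $\xi_0/n\in Z$. On this class, the least-squares projection has norm
\[ \frac{\|v\|\,\|A^2v\|}{\|Av\|^2}\le\frac{\alpha(|\xi_0|)\|v\|}{\|Av\|}\le\frac{\|v\|}{|\hat\varphi(\xi_0/n)|}\le C. \]
The projection commutes with $\Ww$, and its restriction to odd functions is $(AP_n)^\dagger A$.
Hence $\|\xd-x_n\|\le C\|\xd-P_n\xd\|\to0$.
\end{proof}

\begin{remark}
On a box, \eqref{gen} holds for the multilinear hat function. On the equilateral triangle it holds for the piecewise linear one.
Their Fourier transforms are products of factors $\sin(e\cdot\xi/2)/(e\cdot\xi/2)$, with edges $e$ of the mesh, and $|e\cdot\xi|\le4\pi/3$ on $Z$.
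In these cases $X_n$ is the usual finite element space on a uniform mesh.
\end{remark}

\subsection{Necessary conditions: plane waves}\label{sec:local}
From here to the end of Section~\ref{sec:non} we assume:
\begin{equation}\label{stand}
\text{$\Pi_n$ are projections onto a local discretization, \eqref{res} holds, and $\|\Pi_n\|\le C$.}
\end{equation}
We must show that $D$ is a Coxeter polytope, and we may pass to subsequences.

A \emph{rescaled sequence} is a subsequence of the $\Pi_n$, transported unitarily to domains $D_n=(D-z_n)/\rho_n$ with $0<\rho_n\le1$. It comes with a bounded open set $O$ contained in all $D_n$ and with numbers $h=h_n\to0$.
The conclusions of Lemmas~\ref{lem:loc} and~\ref{lem:tri} hold for it uniformly in $n$, with $\Lambda$ referring to $D_n$, since magnification only improves Lemma~\ref{lem:tri}(a).
Fix such a sequence. Let $M_\psi$ be multiplication by $e^{i\psi/h}$, and write $M_t$ if $\psi(x)=t\cdot x$. Let
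\[ T_n(t):=\text{the compression of } M_t^*\Pi_nM_t\text{ to }L^2(O). \]

\subsubsection*{The limit space}
Let $\Pp$ be the one-point compactification of $S^{d-1}\times[0,\infty)$.
We write its points as $(\omega,|\theta|)$, with $\theta=|\theta|\omega$. Thus $\omega$ remains defined when $\theta=0$, and $|\theta|=\infty$ at the added point.
Consider the following sequences of operators on $L^2(\R^d)$:
\begin{itemize}
\item multiplication by $g\in C_c^\infty(\R^d)$;
\item $P^K(t):=M_t^*P_n^{Kh}M_t$, for $t\in\R^d$ and rational $K>0$;
\item the Fourier multipliers $m(\xi/|\xi|,h|\xi|)$, for $m\in C(\Pp)$.
\end{itemize}
By \eqref{comm},
\begin{equation}\label{lip}
\|P^K(t)-P^K(t')\|\le CK|t-t'|,\qquad\|[P^K(t),g]\|\to0 .
\end{equation}
Take the Banach space of bounded sequences in $L^2(\R^d)$ modulo null sequences, with norm $\limsup\|u_n\|$.
Let $\Hh$ be its smallest closed subspace that is invariant under these operators and contains the space $\Hh_0=L^2(\R^d)$ of constant sequences.
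By \eqref{lip}, $\Hh$ is separable. After passing to a subsequence, $\lim(u_n,u_n')$ exists for all $u,u'\in\Hh$, and $\Hh$ is a Hilbert space. Further subsequences do not change it.

The orthogonal projector $J$ onto $\Hh_0$ maps each sequence to its weak limit.
Any bounded sequence in $L^2(\R^d)$ defines, along a further subsequence, a functional on $\Hh$, and hence an element of $\Hh$. We call this element an \emph{$\Hh$-limit} of the sequence.

\begin{lemma}\label{lem:H}
\begin{itemize}
\item[(a)] The operators $g$ and $m$ commute with $J$, and they commute with each other on $\Hh\ominus\Hh_0$.
\item[(b)] The action of $C_c^\infty$ extends to $L^\infty(\R^d)$ and commutes with all $P^K(t)$.
For bounded measurable $\tau:\R^d\to\R^d$, there are orthogonal projectors $P^K(\tau)$ with
$\|P^K(\tau)-P^K(\tau')\|\le CK\|\tau-\tau'\|_\infty$, equal to $\sum\one_{\{\tau=t_j\}}P^K(t_j)$ for simple $\tau$.
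\item[(c)] Let $\psi$ be real and smooth, with bounded first and second derivatives.
Then $M_\psi^*P_n^{Kh}M_\psi$ acts on $\Hh$ as $P^K(\nabla\psi)$.
For $m\in C_0(\R^d)$, the sequence $M_\psi^*m(-ih\nabla)M_\psi$ acts as $m(\nabla\psi(x)+\theta)$, where $\theta=0$ on $\Hh_0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) On a fixed function the multipliers converge strongly. So they and their adjoints preserve $\Hh_0$, as does $g$.
For bounded $\xi'$, the values of a multiplier at $\xi$ and $\xi+\xi'$ are uniformly close when $|\xi|$ is large and $h$ is small.
On bounded frequencies multiplication by $g$ is compact. Thus $[g,m]$ maps weakly null sequences to null sequences.

(b) Consider the vectors whose spectral measure for the operators $g$ is absolutely continuous on $\R^d$, with no mass at infinity.
They form a closed subspace containing $\Hh_0$. It is invariant by (a) and \eqref{lip}, so it is all of $\Hh$.
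The remaining assertions follow from \eqref{lip} by uniform approximation of $\tau$.

(c) Take a partition $\sum g_j^2=1$ subordinate to balls of radius $\delta$, and let $t_j$ be a value of $\nabla\psi$ on the $j$th ball.
On that ball $M_\psi=M_{t_j}f_j$, where $|f_j|=1$ and $h\Lip f_j\le C\delta$ on $\R^d$.
By \eqref{comm}, $\sum g_jM_\psi^*P_n^{Kh}M_\psi g_j$ differs from $\sum g_jP^K(t_j)g_j$ by $O(K\delta)$.
On sequences with fixed compact support, which are dense in $\Hh$, the first sum equals $M_\psi^*P_n^{Kh}M_\psi+o(1)$. Let $\delta\to0$.
For Schwartz $m$, the operator $m(-ih\nabla)$ satisfies the same commutator estimate, and the same proof applies. General $m$ follow by density.
\end{proof}

Let $E$ be the joint spectral measure on $\R^d\times\Pp$ given by (a), extended by zero on $\Hh_0$.
By separability, some finite measure $\sigma$ has the same null sets as $E$. Put
\[ E_0:=J+E(\theta=0),\qquad q_\tau:=2\tau(x)\cdot\omega+|\theta|. \]
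Then $|\tau+\theta|^2-|\tau|^2=|\theta|q_\tau$.

A \emph{phase} is a function $\psi$ as in (c) for which $\tau=\nabla\psi$ has constant length $k>0$ on $O$.
It is \emph{nonresonant} if
\begin{equation}\label{nonres}
\sigma\bigl\{x\in O,\ 0<|\theta|<\infty,\ |\tau(x)+\theta|\in\{0,k\}\bigr\}=0 .
\end{equation}
A vector $t\ne0$ is nonresonant if the phase $t\cdot x$ is. It is \emph{generic} if, in addition, $\sigma\{\theta=0,\ t\cdot\omega=0\}=0$.

\begin{lemma}\label{lem:gen}
The resonant vectors are covered by countably many hyperplanes that miss the origin. Almost every vector is generic.
\end{lemma}
\begin{proof}
Only countably many $t$ have $\sigma\{\theta=-t\}>0$.
For $0<|\theta|<\infty$, the set $H_\theta=\{t:|t+\theta|=|t|\}$ is a hyperplane that misses the origin.
Call a nonempty affine subspace $V$ charged if $\sigma\{H_\theta\supset V\}>0$.
For distinct maximal charged subspaces, the sets $\{H_\theta\supset V\}$ intersect in a $\sigma$-null set. So there are only countably many of them.
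Each lies in some $H_\theta$, and together they contain all charged points. The last assertion follows from Fubini's theorem.
\end{proof}

We say that a bounded sequence $u_n\in L^2(D_n)$ \emph{has frequency $k$} if $\|(h\Lambda-k)u_n\|\to0$.
For $\chi\in C_c^\infty(O)$, differentiation gives $\|(\Lambda^2-k^2h^{-2})M_\psi\chi\|=O(h^{-1})$. Hence
\begin{equation}\label{quasi} \|(\Lambda-k/h)M_\psi\chi\|=O(1). \end{equation}

\begin{lemma}\label{lem:vw}
Let $\psi$ be a phase, let $(u_n)$ have frequency $k$, and let $\zeta\in C_c^\infty(O)$, $|\zeta|\le1$.
Let $v$ and $w$ be $\Hh$-limits of
\[ v_n=\zeta M_\psi^*\Pi_nu_n\qquad\text{and}\qquad w_n=\zeta M_\psi^*(I-\Pi_n^*)u_n . \]
Then $P^K(\tau)w=0$ for all $K$. For $y\in\Hh$ and $0<\eta<k$,
\begin{equation}\label{vin}
|(v,y)|\le C\sup_n\|u_n\|\Bigl(\|P^K(\tau)y\|+\|E(x\in O,\,|\tau+\theta|\le\eta)y\|+\frac{\|y\|}{\sqrt{\eta K}}\Bigr).
\end{equation}
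If $\psi$ is nonresonant, then $P^K(\tau)v\to v$ as $K\to\infty$. In all cases,
\begin{equation}\label{supp}
E(\theta\ne0,\ q_\tau<0)v=0,\qquad E(\theta\ne0,\ q_\tau>0)w=0 .
\end{equation}
If $\psi=t\cdot x$ and $u_n=M_t\chi$ with $\chi\in C_c^\infty(O)$, then \eqref{supp} holds without the restriction $\theta\ne0$.
\end{lemma}
\begin{proof}
We have $(I-\Pi_n^*)u_n\perp X_n$ and $\Pi_nu_n\in X_n$.
The first two assertions therefore follow from Lemma~\ref{lem:H}(c) and from \eqref{coarse} with $\ell=Kh$, $\mu=\eta/(2h)$.
Suppose that $\psi$ is nonresonant and that $P^K(\tau)y=0$ for all $K$. Letting $K\to\infty$ and then $\eta\to0$ in \eqref{vin} gives $(v,y)=0$.
Since $P^K(\tau)$ increases with $K$, it follows that $P^K(\tau)v\to v$.

By Lemma~\ref{lem:tri}(a),(c), the Fourier transform of $\zeta\Pi_nu_n$ tends to zero in $L^2$ on $\{h|\xi|\le k-\eps\}$.
Likewise, that of $\zeta(I-\Pi_n^*)u_n$ tends to zero on $\{h|\xi|\ge k+\eps\}$. Lemma~\ref{lem:H}(c) now gives \eqref{supp}.

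For plane waves, \eqref{quasi} gives more: the norm of $\hat v_n$ on $\{|\xi+t/h|\le|t|/h-R\}$ tends to zero as $R\to\infty$, uniformly in $n$. Moreover,
\[ |\xi+t/h|^2-|t/h|^2=h^{-1}|\xi|\;q_t(\xi/|\xi|,h|\xi|). \]
Let $m\in C(\Pp)$ be supported in $\{q_t<0\}$. For large $R'$ and $n$, the part $|\xi|\ge R'$ of the support of its multiplier lies in the set above.
On $\{|\xi|\le R'\}$, the Fourier transform of $v_n-Jv$ tends to zero in $L^2$, because this sequence is weakly null and has fixed compact support.
Hence $m(v-Jv)=0$. The proof for $w$ is the same, with the inequalities reversed.
\end{proof}

\begin{proposition}\label{prop:dich}
For each generic $t$ there is a measurable set $F_t\subset O$ such that every weak operator limit point $S$ of $T_n(t)$ satisfies
$\one_{F_t}S=S$ and $S\one_{F_t}=\one_{F_t}$.
\end{proposition}
\begin{proof}
Let $S$ and $S'$ be limit points, possibly along different subsequences.
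Form $v$ from $M_t\chi$ along the first subsequence and $w$ from $M_t\chi'$ along the second.
By Lemma~\ref{lem:vw}, $(gv,w)=0$ for all $g\in L^\infty$.
The vectors $g(v-Jv)$ and $w-Jw$ are orthogonal, since their spectral supports meet only in $\{x\in O,\ q_t=0\}$, which is $\sigma$-null.
Hence $(gJv,Jw)=0$. As $g$ and $\zeta$ are arbitrary, the product of $S\chi$ and $(I-S'^*)\chi'$ vanishes a.e.
Let $F_t$ be the essential union of the sets $\{S\chi\ne0\}$, over all $S$ and $\chi$.
Then $\one_{F_t}S=S$ and $\one_{F_t}(I-S^*)=0$ for every $S$.
\end{proof}

\subsubsection*{Stability under changes of the phase}
We next pass from generic plane waves to arbitrary nonresonant phases.
The difficulty lies in the oscillations with $\theta=0$, whose wavelength is between $h$ and $1$. They are controlled by Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Let $N$ be a cube and $e$ a unit vector. Let $r\in\Hh$ satisfy
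$r=E(|\theta|<\infty,\ e\cdot\omega<0)r$, $\|r\|^2\le C|N|$, and $r=gr$ for some $g\in C_c^\infty$.
Then every representative $(r_n)$ satisfies, for $0<\eps<1/4$,
\[ \limsup_n\bigl|\{x\in N:|1+r_n(x)|<\eps\}\bigr|\le\frac{C'|N|}{\log(1/\eps)}, \]
where $C'$ depends only on $C$ and $d$.
\end{lemma}
\begin{proof}
The sequence $(gr_n)$ is weakly null, so asymptotically it has no mass at bounded frequencies.
Its asymptotic mass in $\{e\cdot\xi\ge-\delta|\xi|\}$ tends to zero with $\delta$.
After a change by a null sequence, we may therefore assume that $\hat r_n$ is supported in $\{e\cdot\xi\le-R_n\}$, with $R_n\to\infty$. This costs only a factor $2$ in $\eps$.
By scaling, assume that $N$ is a unit cube centred at $0$.

For almost every $x'\perp e$, the function $f(s)=r_n(x'+se)$ belongs to the Hardy space of the lower half-plane, and $|f(-i)|\le e^{-R_n}\|f\|$.
Thus $|f(-i)|\le1/2$ outside a set of $x'$ of measure $o(1)$.
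For the remaining $x'$, subharmonicity of $\log|1+f|$ gives
\[ \int\frac{\log^-|1+f(s)|}{\pi(1+s^2)}\,ds\le\|f\|+\log2 . \]
Integrate over the projection of $N$ and use Chebyshev's inequality.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $\Tt\subset\R^d\setminus\{0\}$ be open and $\Omega\subset\Tt$ measurable. Suppose that
\begin{equation}\label{const} T_n(t)\to\one_\Omega(t)I\quad\text{weakly, for a.e. } t\in\Tt. \end{equation}
Let $\psi$ be a nonresonant phase, let $N\subset O$ be a closed cube with $\nabla\psi(N)\subset\Tt$, and let $(u_n)$ have frequency $k$.
\begin{itemize}
\item[(a)] If $\nabla\psi(N)$ misses $\Int\Omega$, then $M_\psi^*\Pi_nu_n\rightharpoonup0$ in $L^2(N)$.
\item[(b)] If $\nabla\psi(N)$ misses $\Ext\Omega$, then $M_\psi^*(I-\Pi_n^*)u_n\rightharpoonup0$ in $L^2(N)$.
\end{itemize}
\end{proposition}
\begin{proof}
We begin with an observation. Let $(b_n)$ and $(b_n')$ represent vectors $b,b'\in E_0\Hh$.
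We may assume that their Fourier supports lie in $\{h|\xi|\le\delta_n\}$, with $\delta_n\to0$.
Convolve the conjugate sign of $b_n\overline{b_n'}$ with an even Schwartz kernel of width $h/\delta_n$ that reproduces this product.
We obtain functions $f_n$ with
\[ |f_n|\le C,\qquad h\Lip f_n\to0,\qquad(f_nb_n,b_n')=\|b_nb_n'\|_{L^1}. \]
Along a subsequence, $(fy,y')=\lim(f_ny_n,y_n')$ defines an operator $f$ on $\Hh$ with
\begin{equation}\label{slow} \|f\|\le C,\qquad(fb,b')=\limsup_n\|b_nb_n'\|_{L^1}. \end{equation}
Since $h\Lip f_n\to0$, the operator $f$ commutes with all $g$, all $P^K(t)$, and all $m(\theta)$ with $m\in C_0(\R^d)$.
It thus commutes with the $P^K(\tau)$, with $E_0$, and with $E(Y)$ for $Y\subset\{0<|\theta|<\infty\}$.

(a) Let $v$ be as in Lemma~\ref{lem:vw}, with $\zeta=1$ near $N$.
Divide $N$ into cubes $N_j$ of small side $\delta$. Choose generic $t_j$ with $T_n(t_j)\to0$ weakly and $|t_j-\tau|\le C\delta$ on $N_j$.
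Let $0\le\chi_j\le1$ be equal to $1$ on $N_j$ and supported in the doubled cube.
Let $w_j$ be the vector $w$ of Lemma~\ref{lem:vw} for the plane wave $M_{t_j}\chi_j$. Then $Jw_j=\chi_j$ and $\|w_j\|^2\le C|N_j|$.
Put $w^\delta=\sum\one_{N_j}w_j$, and let $\tau^\delta$ be $t_j$ on $N_j$ and $\tau$ outside $N$.
Then $\|w^\delta\|\le C$ and $P^K(\tau^\delta)w^\delta=0$.

Let $(b_n)$ and $(b_n^\delta)$ represent $E_0v$ and $E_0w^\delta$, and take $f$ as in \eqref{slow}.
By \eqref{supp}, the spectral supports of $v$ and $w^\delta$ overlap, away from $\theta=0$, only in
$Y_\delta=\{x\in N,\ \theta\ne0,\ |q_\tau|\le C\delta\}$. Hence
\begin{align*}
\limsup_n\|b_nb_n^\delta\|_{L^1}&\le|(fv,w^\delta)|+C\|E(Y_\delta)v\|\\
&\le C\bigl(\|v-P^K(\tau)v\|+K\delta+\|E(Y_\delta)v\|\bigr).
\end{align*}
Let $\delta\to0$ and then $K\to\infty$. By \eqref{nonres}, the left side tends to zero with $\delta$.

On the other hand, $E_0w_j=\chi_j+r_j$, where $r_j$ has spectral support in $\{\theta=0,\ t_j\cdot\omega<0\}$ because $t_j$ is generic.
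Lemma~\ref{lem:jensen}, applied on each $N_j$, shows that $\{x\in N:|b_n^\delta|<\eps\}$ has measure at most $C/\log(1/\eps)+o(1)$, with $C$ independent of $\delta$. Thus
\[ \limsup_n\|b_n\|_{L^1(N)}\le\eps^{-1}\limsup_n\|b_nb_n^\delta\|_{L^1}+C\bigl(\log(1/\eps)\bigr)^{-1/2}. \]
Let $\delta\to0$ and then $\eps\to0$. We find that $Jv$, the weak limit of $b_n$, vanishes on $N$. This holds for every $\Hh$-limit $v$, which proves (a).

(b) Exchange the roles of $v$ and $w$. Choose generic $t_j$ with $T_n(t_j)\to I$ weakly, and form $v^\delta=\sum\one_{N_j}v_j$. Now $Jv_j=\chi_j$.
Summing \eqref{vin} over the cubes gives
\[ |(fv^\delta,w)|\le C\bigl(K\delta+\|E(x\in N,\ |\tau+\theta|\le\eta+C\delta)w\|+(\eta K)^{-1/2}\bigr). \]
By \eqref{nonres}, this tends to zero if we let $\delta\to0$, $K\to\infty$ and $\eta\to0$, in this order.
The overlap of the spectral supports contributes at most $C\|E(Y_\delta)w\|$, and Lemma~\ref{lem:jensen} applies with $e=-t_j/|t_j|$.
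As before, $Jw=0$ on $N$.
\end{proof}

\begin{corollary}\label{cor:poly}
Under \eqref{const}, the set $\Omega$ is polyhedral, and $|t'|\le C|t|$ for a.e.\ $t'\in\Omega$ and a.e.\ $t\in\Tt\setminus\Omega$.
\end{corollary}
\begin{proof}
Suppose that $t\in\Sigma(\Omega)$ is nonresonant, and take $0\ne\chi\in C_c^\infty$ supported in a cube $N\subset O$.
Proposition~\ref{prop:stab} gives both $(T_n(t)\chi,\chi)\to0$ and $(T_n(t)\chi,\chi)\to\|\chi\|^2$, which is impossible.
So $\Omega$ is polyhedral by Lemma~\ref{lem:gen}.

Now let $t$ be generic, and let $T_n(t)\to0$ and $T_n(t')\to I$ weakly. Form $w$ from $M_t\chi$, where now $\chi=1$ on $N$ and $\zeta=1$ on $\supp\chi$.
Then $w-\chi$ has spectral support in $\{q_t<0\}\subset\{t\cdot\omega<0,\ |\theta|\le2|t|\}$.
Choose a representative $(w_n)$ of $w$ with Fourier support in $\{h|\xi|\le3|t|\}$, and let $\eps=K|t|$ be small.
Since $P^K(t)w=0$, estimate \eqref{fine} for $M_tw_n$ gives $\|w_n\|_{L^2(G_n^{Kh})}\le C\eps+o(1)$.
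Lemma~\ref{lem:jensen}, at the level $\sqrt\eps$, then yields $|N\cap G_n^{Kh}|\le C/\log(1/\eps)+o(1)$.
For a fixed normalized $\chi'\in C_c^\infty$ supported in $N$, we conclude from \eqref{coarse} that
\[ 1=\lim_n(T_n(t')\chi',\chi')\le C\limsup_n\|P_nM_{t'}\chi'\|\le\frac{C}{\sqrt{\log(1/\eps)}}+\frac{C}{\sqrt{K|t'|}} . \]
Choose $K$ so that $\eps$ is comparable to a sufficiently small constant. Then $K|t'|\le C$, that is, $|t'|\le C|t|$.
\end{proof}

\subsection{Necessary conditions: the limit symbol}
We return to the original domain, with $O=D$, and choose $h_n$.
Fix $\chi_0\in C_c^\infty(D)$ with norm one, and $0\le b_0\in C_c^\infty(\R^d\setminus\{0\})$ with integral one. Consider the continuous function
\[ h\mapsto\operatorname{Re}\int b_0(t)\,(\Pi_nM_t\chi_0,M_t\chi_0)\,dt . \]
For fixed $n$ it tends to $0$ as $h\to0$, since $\Pi_n$ has finite rank.
For fixed $h$ it tends to $1$ as $n\to\infty$, since \eqref{stand} implies that $\Pi_n\to I$ strongly.
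Let $h_n$ be the smallest $h$ at which it equals $1/2$. Then $h_n\to0$, and we pass to the subsequence of Section~\ref{sec:local}.

Let $u_{x,\rho}$ be a fixed smooth real bump, dilated to radius $\rho$, centred at $x$ and normalized in $L^2$.
By Proposition~\ref{prop:dich} and Lebesgue's density theorem, the Borel function
$\limsup_j\limsup_n\operatorname{Re}(T_n(t)u_{x,1/j},u_{x,1/j})$ equals $\one_{F_t}(x)$ for generic $t$ and a.e.\ $x$.
So there is a Borel function $a:D\times\R^d\to\{0,1\}$ with $a(\cdot,t)=\one_{F_t}$ a.e., for a.e.\ $t$.
For such $t$ and $c\in\{0,1\}$, Proposition~\ref{prop:dich} gives
\begin{equation}\label{approx}
\limsup_n|((T_n(t)-c)u,u')|\le C\bigl(\|(a(\cdot,t)-c)u\|\,\|u'\|+\|u\|\,\|(a(\cdot,t)-c)u'\|\bigr).
\end{equation}
We put $\Omega(x):=\{t\ne0:a(x,t)=1\}$.

\begin{lemma}\label{lem:blow}
Let $O$ be bounded and open, with $z+\rho O\subset D$ for small $\rho>0$.
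Suppose that $a(z+\rho x,t)\to\one_\Omega(t)$ in $L^1_{\rm loc}(O\times\Tt)$ as $\rho\to0$.
Then some rescaled sequence, with $D_j=(D-z)/\rho_j$ and $\rho_j\to0$, satisfies \eqref{const} on $O$.
In particular, Corollary~\ref{cor:poly} applies to $\Omega$.
\end{lemma}
\begin{proof}
Take a countable family in $C_c^\infty(O)$ that is dense in $L^2(O)$. Insert the rescaled functions into \eqref{approx}, with $c=\one_\Omega(t)$.
Integrate over compact subsets of $\Tt$ and apply Fatou's lemma.
A diagonal choice of $\rho_j\to0$ and $n_j$, with new parameter $h_{n_j}/\rho_j\to0$, makes all these matrix elements converge in $L^1_{\rm loc}(\Tt)$.
A subsequence converges almost everywhere.
\end{proof}

\begin{proposition}\label{prop:symbol}
Up to null sets, $a$ is invariant under free motion in $D$ and under transversal reflection at smooth boundary points.
For a.e.\ $x\in D$, the set $\Omega(x)$ is polyhedral and, up to a null set, is bounded and contains a ball around the origin.
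\end{proposition}
\begin{proof}
We first show that, for $Q\in\Psi$ with principal symbol $b$,
\begin{equation}\label{trace} (2\pi h)^d\tr(\Pi_nQ)\to\int ab\,dx\,dt . \end{equation}
Consider
\[ Q^\rho=(2\pi h)^{-d}\iint b(x,t)\,(\,\cdot\,,M_tu_{x,\rho})\,M_tu_{x,\rho}\,dx\,dt . \]
By \eqref{approx} and Fatou's lemma, the limit points of $(2\pi h)^d\tr(\Pi_nQ^\rho)$ tend to $\int ab$ as $\rho\to0$.
Also $Q^\rho\in\Psi$, and its principal symbol is a mollification of $b$, which tends to $b$ in $C_c^\infty$.
The standard trace norm bound \cite[Chapter 9]{DS} therefore gives $\limsup_nh^d\|Q-Q^\rho\|_{\rm tr}\to0$. This proves \eqref{trace}.
In particular, by the choice of $h_n$,
\begin{equation}\label{half} \int a(x,t)\,|\chi_0(x)|^2\,b_0(t)\,dx\,dt=\tfrac12 . \end{equation}

Next fix $T,R>0$, and an open subset of $\{(x,t):0<|t|<R\}$ whose trajectories satisfy the hypothesis of Theorem~\ref{egorov}.
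Let $B\in\Psi$ have its wavefront set there and a real principal symbol $b$.
Put $\Gamma=(2\pi h)^dB^*B\ge0$, so that $\tr\Gamma\to\int b^2$.
Let $\Gamma(s)=e^{-isL}\Gamma e^{isL}$ with $L=f(\Lambda)$, where $f(\lambda)=h\lambda^2/2$ for $h\lambda\le R$ and $f'=R$ beyond.
We have $\one_{h\Lambda>R}\Gamma=O(h^\infty)$ by \cite[Lemma 2.1]{DZ}, so Theorem~\ref{egorov} applies to $\zeta\Gamma(s)\zeta$.
The remainders are also $O(h^\infty)$ in trace norm, because elements of $\Psi$ have rank $O(h^{-d})$ up to such errors.
For $0\le\zeta\le1$, the Cauchy--Schwarz inequality gives
\[ \|\Gamma(s)-\zeta\Gamma(s)\zeta\|_{\rm tr}^2\le4\tr\Gamma\,\bigl(\tr\Gamma-\tr\zeta\Gamma(s)\zeta\bigr), \]
and the limit of the right side tends to zero as $\zeta\uparrow1$. Hence \eqref{trace} yields
\[ \tr(\Pi_n\Gamma(s))\to F(s):=\int(a\circ\Phi_s)\,b^2\qquad(|s|\le T). \]

By Lemma~\ref{lem:tri}(b) and weak-$*$ compactness, $F$ is the boundary value on $(-T,T)$ of a holomorphic function on a fixed strip, bounded by $C\int b^2$.
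Since $F$ is real, Schwarz reflection and Cauchy's estimate give
$|F(s)-F(s')|\le C|s-s'|\int b^2$ for $|s|,|s'|\le T/2$, with $C$ independent of $b$.
It follows that $|a\circ\Phi_s-a\circ\Phi_{s'}|\le C|s-s'|$ a.e.\ on our open set.
As $a$ takes only the values $0$ and $1$, it is invariant.

For a.e.\ $z\in D$, Lebesgue's differentiation theorem shows that Lemma~\ref{lem:blow} applies with $\Omega=\Omega(z)$ and $\Tt=\R^d\setminus\{0\}$.
So $\Omega(z)$ is polyhedral. By Corollary~\ref{cor:poly} it is of one of three types: null, of full measure, or bounded and containing a ball around the origin.
The type can be read off on almost every line through the origin.
For a.e.\ $z,z'$ in a ball in $D$, invariance shows that $a(z,\cdot)$ and $a(z',\cdot)$ agree a.e.\ on the line $\R(z-z')$.
Since $D$ is connected, the type is a.e.\ constant, and \eqref{half} excludes the first two types.
\end{proof}

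\section{Non-convergence on all other domains}\label{sec:non}
We continue to assume \eqref{stand}.

\subsection{Curved boundaries}
A \emph{Killing field} is a vector field $V(x)=Sx+c$ with $S$ skew-symmetric. For such a field, $V(x)\cdot t$ is constant under free motion.

\begin{lemma}\label{lem:kill}
Let $p(x,t)$ be a Borel function that is positively homogeneous of degree one in $t$ and a.e.\ invariant under free motion in $D$.
Suppose that, for a.e.\ $x$, there are countably many linear functions such that $p(x,\cdot)$ agrees at a.e.\ $t$ with one of them.
Then there are countably many Killing fields such that, for a.e.\ $(x,t)$, one of them satisfies $p(x,t)=V(x)\cdot t$.
\end{lemma}
\begin{proof}
Let $U\subset D$ be a ball. For a.e.\ $(x,y)\in U\times U$ we have $G(x,y):=p(x,y-x)=p(y,y-x)$.
By exhaustion, it suffices to show that each $Y\subset U\times U$ of positive measure has a subset of positive measure on which $G(x,y)=V(x)\cdot(y-x)$ for one Killing field $V$.

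For each $x$, only countably many linear functions agree with $p(x,\cdot)$ on a set of positive measure. They can be enumerated measurably in $x$, by the Lusin--Novikov theorem.
After shrinking $Y$, we may thus assume that
\[ G(x,y)=c(x)\cdot(y-x)=c'(y)\cdot(y-x)\quad\text{on } Y. \]
The sections $Y_x$ satisfy $\int|Y_x|^{d+2}dx>0$. So there are affinely independent $y_0,\dots,y_d$ for which
$Y'=\{(x,y)\in Y:(x,y_j)\in Y\text{ for all }j\}$ has positive measure.
With the barycentric coordinates $\lambda_j$ of these points, put
\[ B(x,y)=\sum_j\lambda_j(y)\,c'(y_j)\cdot(y_j-x). \]
For $x$ in the projection of $Y'$, we have $B(x,y)=c(x)\cdot(y-x)$ for all $y$.
Hence $G=B$ on $Y'$, and the polynomial $B(x,x)$ vanishes identically.
Therefore $B(x,y)=(Sx+c_0)\cdot(y-x)$ for some $S$ and $c_0$. Since $B$ is affine in $x$, the matrix $S$ is skew-symmetric.
\end{proof}

\begin{proposition}\label{prop:flat}
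The second fundamental form of $\partial D$ vanishes at all smooth boundary points.
\end{proposition}
\begin{proof}
Suppose that it vanishes nowhere on a smooth open piece $\Gamma\subset\partial D$.
Let $\nu(z)$ be the outer normal and $R_z$ the reflection in $\nu(z)^\perp$.
Invariance under free motion defines boundary values $a(z,t)$ for a.e.\ $(z,t)\in\Gamma\times\R^d$. They satisfy $a(z,t)=a(z,R_zt)$.

Let $z$ be a Lebesgue point of the map $z\mapsto a(z,\cdot)\in L^1_{\rm loc}$, and let $O$ be the unit ball around $-2\nu(z)$.
Lines through $z+\rho O$ whose direction stays away from the tangent plane meet $\Gamma$ within distance $C\rho$ of $z$.
So Lemma~\ref{lem:blow} applies to $\Omega(z)=\{t\ne0:a(z,t)=1\}$.
For a.e.\ $z$, this set is neither null nor of full measure, by Proposition~\ref{prop:symbol}. It is therefore polyhedral and bounded, and $\partial_\nu\one_{\Omega(z)}\ne0$.
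By Lemma~\ref{lem:face},
\begin{equation}\label{transv} \text{for a.e.\ $z\in\Gamma$, the set $\Omega(z)$ has a face transversal to $\nu(z)$.} \end{equation}

For rational $q>0$ and $|\omega|=1$, let $r_q(x,\omega)\in[q,\infty]$ be the supremum of all $r\ge q$ for which $\lambda\mapsto a(x,\lambda\omega)$ is a.e.\ constant on $(q,r)$.
Put $p_q(x,t)=|t|/r_q(x,t/|t|)$. This function has the same invariance properties as $a$.
For a.e.\ $(x,\omega)$, either $r_q=\infty$ or $r_q\omega\in\Sigma(\Omega(x))$.
In the second case $r_q\omega$ lies in one of countably many hyperplanes $\{c\cdot t=1\}$, and then $p_q(x,\omega)=c\cdot\omega$.
Thus Lemma~\ref{lem:kill} applies to $p_q$. Passing to the boundary along rays, we obtain
\[ p_q(z,t)=V(z)\cdot t=V'(z)\cdot R_zt\qquad\text{for a.e. }(z,t), \]
where $V$ and $V'$ depend on $(z,t)$ but belong to a fixed countable family of Killing fields.
For fixed $z$, and $t$ outside countably many hyperplanes, this forces $V'(z)=R_zV(z)$.
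The Killing field $V''=V-V'$ then satisfies $V''(z)=2(V(z)\cdot\nu)\nu$.

A Killing field $V''=Sx+c$ is normal and nonzero only on a null subset of $\Gamma$.
Indeed, consider a density point of that subset and a smooth tangent field $e$.
Differentiating $V''\cdot e=0$ along $e$ gives $0=Se\cdot e+V''\cdot\partial_ee=V''\cdot\partial_ee$.
So the second fundamental form would vanish at that point.

Consequently $V(z)\cdot\nu(z)=0$ for a.e.\ $(z,t)$.
For a.e.\ $z$ and a.e.\ $\omega$, all points $r_q(z,\omega)\omega$ with $r_q<\infty$ therefore lie in countably many hyperplanes $\{V(z)\cdot t=1\}$ parallel to $\nu(z)$.
These hyperplanes meet the face in \eqref{transv} in a set of surface measure zero.
But rays from the origin cross this face transversally, so almost every point of it has the form $r_q(z,\omega)\omega$. This is a contradiction.
\end{proof}

\subsection{Edges}
We use coordinates $x=(re_\vartheta,x'')$, with $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $x''\in\R^{d-2}$.
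For $d=2$, the variable $x''$ and its dual variable $\eta$ are absent.

\begin{proposition}\label{prop:edge}
Suppose that $D$ coincides near the origin with the wedge $W=\{0<\vartheta<\beta\}$, where $0<\beta<2\pi$. Then $\pi/\beta\in\N$.
\end{proposition}
\begin{proof}
Assume that $\pi/\beta\notin\N$. We send a cylindrical wave into the edge and show that diffraction couples a kept direction to a discarded one.

\emph{Step 1: the limit set at the edge.}
Fix an open interval $I\Subset(0,\beta)$ of length less than $\pi$. Let $W'=\{\vartheta\in I\}$ and $\Tt=W'\cup(-W')$.
Let $U\subset D$ be the intersection of $W'$ with a small ball around the origin; it is convex.
Redefine $a(y,t)$ as the limit of the averages of $a(y,\cdot)$ over small balls around $t$, wherever this limit is $0$ or $1$.
This changes $a$ on a null set and makes $a(y,\cdot)$ locally constant off $\Sigma(\Omega(y))$.

For a.e.\ $(x,y,\lambda)\in U\times U\times\R$, invariance gives
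\[ a(x,\lambda(y-x))=a(y,\lambda(y-x)). \]
For a.e.\ $y$, the line $\R y$ meets $\Sigma(\Omega(y))$ in a countable set, because the covering hyperplanes miss the origin.
So the right side tends to $a(y,\lambda y)$ as $x\to0$, for a.e.\ $(y,\lambda)$.
Fix a typical $\lambda$ and substitute $t=\lambda(y-x)$. As $x\to0$ in $U$ outside a null set, $a(x,\cdot)$ converges in $L^1_{\rm loc}(\lambda U)$.
The sets $\lambda U$ exhaust $\Tt$. We thus obtain a limit $\one_\Omega$ on $\Tt$, and $\one_\Omega(\lambda y)=a(y,\lambda y)$ for a.e.\ $(y,\lambda)$.
By Proposition~\ref{prop:symbol}, both $\Omega$ and its complement have positive measure in $-W'$.
Lemma~\ref{lem:blow} applies to every open $O\Subset W'$. Hence $\Omega$ is polyhedral and bounded.

\emph{Step 2: choice of the phases.}
Let $e=(-e_\vartheta,0)$ for some $\vartheta\in I$. Half-lines with direction $e$ stay in $-W'$, so $\partial_e\one_\Omega\ne0$ there.
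By Lemma~\ref{lem:face}, $\Omega$ has a face in $-W'$ transversal to $e$.
The arcs $\vartheta\mapsto(-\mu e_\vartheta,\eta)$, $\vartheta\in I$, cross this face transversally, except at points of one hyperplane through the origin.
So there is a nonempty open set $\mathcal M\Subset(0,\infty)\times\R^{d-2}$ of parameters $(\mu,\eta)$ for which the arc meets both $\Int\Omega$ and $\Ext\Omega$.

Let $O=\{1<r<2,\ \vartheta\in I,\ |x''|<R\}$, with $R>1+3\sup_{\mathcal M}|\eta|/\mu$.
Take the rescaled sequence of Lemma~\ref{lem:blow} and its measure $\sigma$. Consider phases given on $O$ by
\[ \psi_\pm=\pm\mu r+\eta\cdot x'',\qquad\nabla\psi_\pm=(\pm\mu e_\vartheta,\eta),\qquad k=|(\mu,\eta)|. \]
For fixed $x$ and $\theta\ne0$, each of the two equations in \eqref{nonres} holds for at most one positive multiple of $(\mu,\eta)$.
By Fubini's theorem, both phases are nonresonant for a.e.\ $(\mu,\eta)$.
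Fix such a pair in $\mathcal M$ for which the outgoing arc $\vartheta\mapsto(\mu e_\vartheta,\eta)$ is not contained in the null set $\Sigma(\Omega)$.
Then there are open intervals $I_\pm\subset I$ such that one of the two arcs
\begin{equation}\label{arcs} \{(-\mu e_\vartheta,\eta):\vartheta\in I_-\},\qquad\{(\mu e_\vartheta,\eta):\vartheta\in I_+\} \end{equation}
lies in $\Int\Omega$ and the other in $\Ext\Omega$.

\emph{Step 3: diffraction.}
Let $f_\pm\in C_c^\infty(I_\pm)$. Let $g_-(r,x'')$ be smooth, compactly supported in $\{1<r<2,\ |x''|<1\}$, and normalized in $L^2(dr\,dx'')$. Put
\[ s_0=3k/\mu,\qquad g_+(r,x'')=g_-(3-r,\,x''-3\eta/\mu),\qquad u^\pm=M_{\psi_\pm}r^{-1/2}f_\pm g_\pm . \]
Let $U(s)=e^{-is\Lambda}$. For bounded $s$, we may compute $U(s)u^\pm$ on the infinite wedge, with error $o(1)$.
Indeed, by \eqref{quasi} we may replace $U(s)$ by $e^{-is\Lambda}\chi(h\Lambda)$, where $\chi\in C_c^\infty(0,\infty)$ and $\chi(k)=1$.
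Up to $o(1)$ in norm, this operator is a superposition of the operators $\cos(s'\Lambda)$ with $|s'|\le|s|+1$.
These have finite propagation speed, and the rescaled domains agree with $W$ on larger and larger balls.

On $W$, the operator $\Lambda$ is diagonalized by the normalized functions $\sin(\nu_j\vartheta)$, $\nu_j=j\pi/\beta$, the Fourier transform in $x''$, and the Hankel transform of $r^{1/2}u$ with kernel
\[ \sqrt{\lambda r}\,J_{\nu_j}(\lambda r)=\sqrt{2/\pi}\,\cos\bigl(\lambda r-\tfrac\pi2\nu_j-\tfrac\pi4\bigr)+O\bigl((\lambda r)^{-1}\bigr). \]
Write the dual variables as $\mu/h+\lambda'$ and $\eta/h+\xi'$. The $j$th transform of $u^\pm$ converges pointwise to
\[ (2\pi)^{-(d-1)/2}f_{\pm,j}\,e^{\pm i(\pi\nu_j/2+\pi/4)}\iint g_\pm(r,x'')\,e^{\mp i\lambda'r-i\xi'\cdot x''}\,dr\,dx'', \]
where $f_{\pm,j}$ are the sine coefficients of $f_\pm$. The limit has the same norm as $u^\pm$, so the convergence holds in $\ell^2(L^2)$.
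In these variables, $e^{isk/h}U(s)$ converges strongly to multiplication by $e^{-is(\mu\lambda'+\eta\cdot\xi')/k}$.
This has two consequences. First, for small $|s|$,
\begin{equation}\label{prop}
e^{isk/h}U(s)u^\pm=M_{\psi_\pm}r^{-1/2}f_\pm(\vartheta)\,g_\pm(r\mp s\mu/k,\ x''-s\eta/k)+o(1).
\end{equation}
Second,
\begin{equation}\label{scat}
|(U(s_0)u^-,u^+)|\to\Bigl|\sum_{j\ge1}e^{-i\pi\nu_j}f_{-,j}\overline{f_{+,j}}\Bigr| .
\end{equation}

Put $\gamma=\pi^2/\beta$. By the geometric series, the Abel sum of the kernel
$\frac2\beta\sum_je^{-i\pi\nu_j}\sin(\nu_j\vartheta)\sin(\nu_j\vartheta')$ is
\[ \frac{i\sin\gamma}{2\beta}\left(\frac1{\cos\gamma-\cos\frac{\pi(\vartheta-\vartheta')}\beta}-\frac1{\cos\gamma-\cos\frac{\pi(\vartheta+\vartheta')}\beta}\right), \]
with locally uniform convergence away from the zeros of the denominators.
We have $\sin\gamma\ne0$, because $\pi/\beta\notin\N$, and the two denominators differ for $\vartheta,\vartheta'\in(0,\beta)$.
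So the kernel does not vanish. Taking for $f_\pm$ narrow nonnegative bumps, we make the limit in \eqref{scat} positive.

\emph{Step 4: the contradiction.}
Suppose first that the incoming arc in \eqref{arcs} lies in $\Int\Omega$. Put $u=u^-$, $u'=U(-s_0)u^+$, and
\[ F_n(s)=(\Pi_nU(s)u,\,U(s)u'). \]
Along a subsequence, $(u,u')\to c\ne0$. Both $U(s)u$ and $U(s)u'$ have frequency $k$.
For $s$ near $0$, formula \eqref{prop} and Proposition~\ref{prop:stab}(b) give
\[ (u,u')-F_n(s)=(U(s)u,\,(I-\Pi_n^*)U(s)u')\to0 . \]
For $s$ near $s_0$, formula \eqref{prop} and Proposition~\ref{prop:stab}(a) give $F_n(s)\to0$.
By Lemma~\ref{lem:tri}(b), the $F_n$ extend to uniformly bounded holomorphic functions on a fixed strip.
A weak-$*$ limit has boundary values $c\ne0$ on one interval and $0$ on another, which is impossible.
If instead the outgoing arc lies in $\Int\Omega$, exchange $u$ and $u'$.
\end{proof}

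\begin{proof}[Proof of Theorem~\ref{main}(b)]
If $\|\Pi_n\|$ does not tend to infinity, then a subsequence satisfies \eqref{stand}.
By Proposition~\ref{prop:flat}, $\partial D$ lies in finitely many hyperplanes.
Since $D$ is Lipschitz, it is a half-space or a wedge near each boundary point outside finitely many affine subspaces of codimension at least three.
By Proposition~\ref{prop:edge}, all wedge angles have the form $\pi/m$. In particular, they are at most $\pi$.

It remains to see that $D$ is convex. Join two points $y_0,y_N\in D$ in general position by a polygonal path in $D$, with vertices $y_j$ in general position.
The plane through $y_0,y_j,y_{j+1}$ misses the exceptional subspaces. Each component of its intersection with $D$ is therefore a polygon without reentrant corners, and so is convex.
By induction, $[y_0,y_j]\subset D$ for all $j$. Hence $\overline D$ is convex, and so is its interior $D$.
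Thus $D$ is a Coxeter polytope, contrary to the assumption.
\end{proof}

\section{Conclusion}\label{sec:concl}
For operators satisfying \eqref{alpha} on piecewise smooth Lipschitz domains of dimension $d\ge2$, the existence of a globally convergent local discretization depends only on the domain. It exists exactly on Coxeter polytopes.
On the other domains, the divergence found by Seidman cannot be removed by any shape-regular refinement, by any fixed polynomial degree, or by an equivalent norm for the residual.
Convergence for all exact solutions then requires something else, such as a penalty term, spectral trial spaces, or the dual least-squares method.

The proof gives no rate for the growth of $\|\Pi_n\|$. It does not exclude convergence for particular solutions, or along subsequences that depend on the solution.
Increasingly anisotropic meshes, unbounded polynomial degrees and subexponential decay of $\alpha$ are not covered.

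\end{document}
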